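# The Price of Depth in Deep Discrete Encoders: Exact Sample Complexity with Multiple Parents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Discrete Encoders (DDEs) are generative models with several binary latent layers. They are identifiable under simple graphical conditions, yet their deep layers are hard to estimate in practice. We determine how many samples the $d$th layer requires. Suppose that there are $J$ observed variables, that each variable has at most $s$ parents, and that each latent variable has $b\ge3$ pure children whose correlation with it is at least $\lambda$. For $s$ a multiple of four, the minimax sample size for recovering the graphs of the first $d$ layers has exact order
$$\Big(\sum_{i=0}^{d-1}(b\lambda^2)^{-i}\Big)^{s/2+2}\log J .$$
Estimating all coefficients to accuracy $\varepsilon$ multiplies this by $\varepsilon^{-2}$. Depth is therefore free when $b\lambda^2>1$, has a polynomial cost when $b\lambda^2=1$, and has an exponential cost otherwise. The exponent of the cost grows with the number of parents, an effect that cannot occur in latent trees. The rate is attained by a polynomial-time algorithm that is not given the layer widths, the graphs, or $\lambda$.

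## 1 Introduction

Deep generative models with discrete latent variables describe data through increasingly general concepts. Such a description is useful only if the concepts can be learned from a feasible amount of data. Lee and Gu (2025a) introduced *Deep Discrete Encoders* and proved that all their layers are identifiable. For a fixed architecture with known widths and nonsingular Fisher information, they also proved that a penalized likelihood estimator is $\sqrt N$-consistent.

Their experiments reveal a difficulty that this theory does not describe. With five latent layers and 16,000 samples, the entrywise accuracy of the estimated graph is 1.00 in the first layer and 0.64 in the fifth. They attribute the decline to an unavoidable accumulation of noise, and they leave open the regime in which the number of observed variables grows. This raises a basic question: *what does one more latent layer cost?*

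We answer this question for networks of any size. A *pure child* is a variable with exactly one parent.

**Theorem (Informal version of Theorems 1 and 2).** *Let each variable have at most $s$ parents, with $s$ a multiple of four. Let each latent variable have $b\ge3$ pure children of correlation at least $\lambda$. The number of samples needed to learn the widths and graphs of the first $d$ layers is of order*
$$
\log J\times
\begin{cases}
1,& b\lambda^2>1,\\
d^{\,s/2+2},& b\lambda^2=1,\\
(b\lambda^2)^{-(s/2+2)(d-1)},& b\lambda^2<1.
\end{cases}
$$

The formula separates two mechanisms. The pure children determine how well a single deep variable can be measured. The variables with several parents determine how many such measurements must be multiplied together.

*For the upper bound*, the obvious method reconstructs the joint table of a variable and its parents, which needs moments of order $s+1$. We show that order $s/2+2$ suffices, by factoring the logistic odds across two halves of the parent set. We also recognize pure children from fourth moments, however large $s$ is.

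*For the lower bound*, we construct networks with different graphs whose moments agree through order $s/2+1$. Hence no method can improve the exponent.

**Organization.** Section 2 defines the model and reviews related results. Section 3 states the theorems, Section 4 describes the algorithm, and Section 5 discusses what remains open. The proofs are in the Supplement.

## 2 Deep Discrete Encoders with Many Layers

**Notation.** The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ involve positive constants that depend only on the parameters $(b,s,\delta,M,\lambda)$ below. They never depend on $d$, $J$ or $N$. For $w\in\mathbb R^N$, let $\langle w\rangle$ be the average entry and let $\|w\|_p=\langle |w|^p\rangle^{1/p}$. Write $\operatorname{std}(w)=(w-\langle w\rangle)/\|w-\langle w\rangle\|_2$, or $0$ if $w$ is constant. Products of vectors are entrywise. Monomials are products of distinct variables.

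### 2.1 Model Definition

We code binary variables by $\pm1$. The observed layer is $\mathbf A^{(0)}\in\{\pm1\}^J$, and the latent layers are $\mathbf A^{(1)},\dots,\mathbf A^{(d)}$. Given all layers above it, the variables of layer $l-1$ are independent, with
$$
\mathbb E[A_j\mid \mathbf A^{(l)},\dots,\mathbf A^{(d)}]=\tanh L_j,\qquad L_j=\beta_{j0}+\sum_{u\in\text{layer }l}\beta_{ju}A_u. \tag{1}
$$
This is a reparametrization of the logistic layers of a DDE. The variable $u$ is a parent of $j$ if $\beta_{ju}\ne0$. We observe $N$ independent copies of $\mathbf A^{(0)}$. Other response types are treated in Proposition 1.

Fix integers $b\ge2$ and $s=2r\ge4$, and constants $0<\delta<M$ and $0<\lambda<1$. Put $q=1/(1+e^{2M})$.

**Assumption 1.**

(a) Each variable has at most $s$ parents. Every nonzero slope satisfies $|\beta_{ju}|\ge\delta$, and $|\beta_{j0}|+\sum_u|\beta_{ju}|\le M$.

(b) Each latent variable has at least three children. At least $b$ of its children are pure and have absolute correlation at least $\lambda$ with it.

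(c) $\mathbb P(\mathbf A^{(d)}_S=a)\ge q^{|S|}$ for every set $S$ and configuration $a$.

Let $\mathcal P_{d,J}$ be the class of all such networks, with arbitrary widths and graphs. By (a), the bound in (c) holds in every lower layer as well.

Layer $d$ is *saturated*: its law is unrestricted apart from (c). The class therefore covers the first $d$ layers of a deeper DDE, without any graphical condition on the layers above. Conditions A and B of Lee and Gu (2025a, Theorem 1) give each latent variable two pure children and a third child. So each Bernoulli DDE that satisfies them in all layers belongs to the class, with $b=2$ and suitable constants.

**Definition 1 (Sample complexity).** An estimate is *$\varepsilon$-accurate* if it has the correct widths and, after permuting and sign-flipping the latent variables within each layer, it has the correct graphs and all its coefficients are within $\varepsilon$ of the truth. Let $N^\star(\varepsilon)$ be the smallest $N$ for which some estimator is $\varepsilon$-accurate with probability at least $3/4$ throughout $\mathcal P_{d,J}$. Thus $N^\star(\infty)$ refers to the widths and graphs alone.

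### 2.2 Connections with Existing Results

The theory of these models has concentrated on identifiability and on consistency for a fixed architecture (Gu and Dunson, 2023; Lee and Gu, 2025a,b; Feldman and Gu, 2026). Gu (2025) recovers a single latent layer with two pure children per variable from the ranks of unfoldings of the population tensor. Our test for pure children is a quantitative counterpart that uses only fourth moments. Finite-sample guarantees for deep models have been obtained under random-parameter assumptions (Arora et al., 2014; Ren et al., 2026). We know of no earlier minimax rate in the depth for DDEs.

The threshold $b\lambda^2=1$ comes from broadcasting on trees (Kesten and Stigum, 1966; Evans et al., 2000). Its role in learning latent trees was conjectured by Steel and established by Mossel (2004) and Daskalakis, Mossel and Roch (2011). We borrow from that work the strategy of alternating between inferring hidden states and building the next layer. Mossel, Roch and Sly (2013) handle continuous unknown parameters by recalibrating at each level on a fresh block of samples, and they use $O(\log^2J)$ samples. We also recalibrate, but use the same sample throughout. A tree has no variables with multiple parents, so these results do not address how such variables are detected or what they cost.

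Our estimating function is a variant of interaction screening (Vuffray et al., 2016), whose product form was used for corrupted data by Goel, Kane and Klivans (2019). The principle that the number of required moments governs estimation at low signal-to-noise ratio is familiar from multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020).

## 3 Theoretical Guarantees

Define
$$
\rho=b\lambda^2,\qquad V_d=\sum_{i=0}^{d-1}\rho^{-i},\qquad
m=\begin{cases}s/2+2,& b\ge3,\\ s/2+3,& b=2.\end{cases}
$$

### 3.1 Estimation Accuracy

**Theorem 1 (Upper bound).** *Let $\varepsilon\in(0,1]$ and $\alpha\in(0,1/2)$, and suppose that*
$$N\ge C\,V_d^{\,m}\,\varepsilon^{-2}\log(J/\alpha).$$
*For every network in $\mathcal P_{d,J}$, the following hold with probability at least $1-\alpha$.*

(a) *The first $d$ rounds of Algorithm 1 give an $\varepsilon$-accurate estimate.*

(b) *If the variables of layer $d$ are independent, the algorithm finds no further layer, and so it recovers the depth.*

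*For fixed class parameters, the running time is polynomial in $N$ and $J$.*

The guarantee for the first $d$ layers does not deteriorate when layers are added above them. It also extends to other data types.

**Proposition 1 (General responses).** *Suppose that each response has a known $\pm1$-valued transform $A_j$ with conditional mean $G_j(L_j)$. Suppose that $G_j$ is known, with $|G_j|\le1-c$ and $c\le G_j'\le C$ on $[-M,M]$. If Assumption 1 holds for the transformed responses, then so does Theorem 1, with constants that also depend on these bounds.*

This covers Poisson responses through the indicator of a positive count, and Normal responses with known variances through their signs.

### 3.2 Minimax Optimality

**Theorem 2 (Lower bound).** *Let $b\ge3$, $\delta\le\operatorname{artanh}\lambda\le M$, and $n=\lfloor J/((s+2)b^d)\rfloor\ge1$.*

(a) *Let $s$ be a multiple of four. There is $\delta_0(s,M)>0$ such that, for $\delta\le\delta_0$ and all $\varepsilon\in(0,1]$,*
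$$
N^\star(\infty)\ge c\,V_d^{s/2+2}\log(n+1),\qquad N^\star(\varepsilon)\ge c\,V_d^{s/2+2}\varepsilon^{-2}\log(n+1).
$$

(b) *If the class is restricted to networks whose layer $d$ is independent, then still $N^\star(\infty)\ge c\,V_d^2\log(n+1)$.*

Part (b) is essentially the tree obstruction of Mossel (2004). Part (a) is the obstruction created by multiple parents. Since $n+1\ge\sqrt J$ when $J\ge((s+2)b^d)^2$, the two theorems match.

**Corollary 1 (The price of depth).** *Under the conditions of Theorem 2(a), for all $d\ge1$, $J\ge((s+2)b^d)^2$ and $\varepsilon\in(0,1]$,*
$$
N^\star(\infty)\asymp V_d^{s/2+2}\log J,\qquad N^\star(\varepsilon)\asymp V_d^{s/2+2}\,\frac{\log J}{\varepsilon^2}.
$$

The classes increase with $s$. Hence, for any bound $s\ge4$ on the number of parents, the exponent lies between $2\lfloor s/4\rfloor+2$ and $\lceil s/2\rceil+2$.

**Example 1.** Let $b=3$. If $\lambda=0.6$, then $\rho=1.08$, and $O(\log J)$ samples suffice at every depth. If $\lambda=0.5$, then $\rho=0.75$. The sample size then grows by a factor of about $3.2$ per layer when $s=4$, and about $17.8$ per layer when $s=16$.

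## 4 Computation Pipeline

### 4.1 Two Low-Degree Statistics

The first statistic detects pure siblings. If $j$ and $k$ are pure children of $u$, we can shift $A_j$ to have conditional mean zero when $A_u=1$, and shift $A_k$ to have conditional mean zero when $A_u=-1$. The product of the shifted variables is then orthogonal to every function of the rest of their layer. Lemma 3 gives a converse that needs only quadratic test functions.

The second statistic estimates the coefficients of a variable $j$. A *candidate* is a vector $\beta$ with at most $s$ nonzero slopes and $|\beta_0|+\sum_u|\beta_u|\le M$. Split the support of its slopes into sets $S_1,S_2$ of size at most $r$, and define
$$
T_\beta=\mathbf 1\{A_j=1\}\,e^{-\beta_0-2\sum_{u\in S_1}\beta_uA_u}-\mathbf 1\{A_j=-1\}\,e^{\beta_0+2\sum_{u\in S_2}\beta_uA_u}. \tag{2}
$$
At the true coefficients, $T_\beta$ has conditional mean zero. As a multilinear polynomial it has degree at most $r+1$, although it may involve $2r+1$ variables.

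### 4.2 The Layerwise Algorithm

Let $x_j\in\{\pm1\}^N$ be the column of sample values of $A_j$. Put
$$\eta=\big(C_1\log(J/\alpha)/N\big)^{1/2},\qquad R=\eta^{-1/(2m)},$$
where $C_1$ is a large constant. Each variable carries a score $z_j$, a calibrated score $y_j$, and an estimated mean $\hat p_j$. Write $\hat\sigma_j=(1-\hat p_j^2)^{1/2}$. For observed variables, set $z_j=y_j=\operatorname{std}(x_j)$ and $\hat p_j=\langle x_j\rangle$.

The *pure descendants* of a variable are those reached by repeatedly passing to a pure child. Variables in a latent layer are ordered by their smallest observed pure descendant, and this order is used to break ties. The constants $c_1,c_2$ depend only on $(s,\delta,M)$ and are specified in Section S.1.1.

**Algorithm 1.** In round $l=1,2,\dots$, apply the following steps to layer $l-1$. Stop if a step is undefined.

1. **Grouping.** For each pair $j,k$, compute
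$$\hat\Delta_{jk}=\max_{\varsigma=\pm1}\ \min_{t,t'}\ \max_W\ \big|\langle (y_j-t)(y_k-t')W\rangle\big|. \tag{3}$$
Here $(t,t')$ ranges over a fixed fine grid of the set $\varsigma t,|t'|\in[c_1,1/c_1]$. The factor $W$ ranges over monomials of degree at most two in the other $y$'s, including $1$. Join $j$ and $k$ if $\hat\Delta_{jk}\le c_2/2$. Each component with at least two members becomes the set $P(u)$ of pure children of a new variable $u$. Stop if there is none.

2. **Scoring.** Among all signed sums of $b$ distinct scores $z_j$ with $j\in P(u)$, let $S_u$ have the largest norm $\|S_u\|_2$. Clip the entries of $S_u/\|S_u\|_2$ to $[-R,R]$ and standardize the result to obtain $z_u$.

3. **Calibration.** Let $j,k$ be the first two members of $P(u)$. Let $W$ maximize $|\langle y_jW\rangle|$ over nonconstant monomials of degree at most $m-2$ in the $y$'s other than $y_j,y_k$. Set
$$
\hat g_j=\Big(\frac{\langle y_jy_k\rangle\langle y_jW\rangle}{\langle y_kW\rangle}\Big)^{1/2},\qquad
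\hat g_i=\frac{\langle y_iy_j\rangle}{\hat g_j}\quad(i\in P(u)\setminus\{j\}),
$$
$$
\hat\gamma_u=\frac{\hat g_j}{\langle y_jW\rangle}\Big(\frac{\langle y_jy_kW\rangle}{\langle y_jy_k\rangle}-\langle W\rangle\Big),\qquad
\hat p_u=\frac{-\hat\gamma_u}{\sqrt{4+\hat\gamma_u^2}},\qquad
y_u=\frac{\hat g_k\,z_j}{\langle z_jy_k\rangle}.
$$

4. **Regression.** For each $j$ in layer $l-1$ and each candidate $\beta$, expand $T_\beta$ and all products $T_\beta A_u$, with $u$ in layer $l$, as multilinear polynomials. Replace $A_j$ by $\hat p_j+\hat\sigma_jy_j$. Replace each $A_u$ by $\hat p_u+\hat\sigma_uy_k/\hat g_k$, where $k$ is the first member of $P(u)\setminus\{j\}$. Let $\hat\Phi_j(\beta)$ be the largest absolute average of the resulting vectors. Minimize $\hat\Phi_j$ over candidates on the grid of mesh $1/N$, and set slopes of size below $\delta/2$ to zero.

There are at most $1+\log_2J$ rounds, and each takes time $J^{O(s+b)}N^{O(s)}$.

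## 5 Discussion

Noise need not accumulate across the layers of a DDE. Above the threshold, a network of any depth can be learned from the same order of samples as a network with one latent layer. At or below it, sparsity controls the exponent of the sample size.

Our results are minimax statements. A particular network may be easier, since children with several parents also carry information. We have not optimized the constants or the running time, and we report no experiments.

Some exponents remain undetermined. These include the case $b=2$ and values of $s$ that are not multiples of four. Also, Theorem 2(a) uses dependent variables in layer $d$. Deeper sigmoid layers can generate their law exactly (Smirnov, 2026), but those layers need not satisfy Assumption 1. If the assumption is imposed all the way up to an independent top layer, with $b\ge3$, then Theorems 1 and 2(b) still locate the threshold exactly. They place the exponent only between $2$ and $s/2+2$.

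# Supplement

## S.1 Proof of Theorem 1

We first state five lemmas and deduce the theorem. The lemmas are proved in Section S.1.3.

### S.1.1 Additional Notation and Lemmas

Write $p_u=\mathbb EA_u$, $\sigma_u^2=1-p_u^2$, $\tilde A_u=(A_u-p_u)/\sigma_u$ and $\tilde x_u=\operatorname{std}(x_u)$. For a pure child $j$ of $u$, let $\theta_j$ be their correlation. Then $\mathbb E[\tilde A_j\mid A_u]=\theta_j\tilde A_u$, and $|\theta_j|\ge c$ by Assumption 1.

Put $\epsilon_l=\eta V_l^{m/2}$ and $\epsilon_0=\eta$. The sequence $V_l$ increases, and $V_{l+1}=1+V_l/\rho\le CV_l$. By taking the constant in Theorem 1 large, we may assume that $\epsilon_{d+1}\le c_0$ for any prescribed small constant $c_0$. Since $m\ge4$,
$$\eta\le c_0V_l^{-2}\qquad(l\le d+1). \tag{S.1}$$

For the analysis, define the scores by applying Step 2 to the *true* sets $P(u)$. Let $z'_u$ be the score of the first pure child of $u$, and let $z'_u=z_u$ for observed variables.

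Call a random vector $w$ *attached to $u$* if it is a function of the data on the observed pure descendants of $u$, and permuting the samples permutes its entries in the same way. An observed variable counts as its own descendant. Both $z_u$ and $z_u'$, and their powers, are attached to $u$.

For such a vector, let $\bar w$ replace each entry by the average over the samples with the same value of $A_u$. If $w$ is centered, then $\bar w=a_u(w)\tilde x_u$, where
$$a_u(w)=\langle w\tilde x_u\rangle.$$

**Lemma 1 (Decoupling).** *Let $w_1,\dots,w_k$, with $k\le2m$, be attached to distinct variables of one layer. Let $w_0$ be $1$, or $\tilde x_v$ for a variable $v$ in a higher layer. With probability at least $1-Ce^{-N\eta^2}$,*
$$
\Big|\Big\langle w_0\prod_{i=1}^k w_i\Big\rangle-\Big\langle w_0\prod_{i=1}^k\bar w_i\Big\rangle\Big|\le C\eta\prod_{i=1}^k\|w_i\|_{2k}+C\eta^2\prod_{i=1}^k\|w_i\|_\infty .
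$$

Let $\mathcal E$ be the event on which both of the following hold:

- The inequality of Lemma 1 holds for all choices in which each $w_i$, $i\ge1$, is a power of some $z_u$ or $z'_u$ with exponent at most $2m$.
- Every monomial of degree at most $m$ in the $A$'s has sample mean within $C\eta$ of its expectation.

There are at most $2J$ variables. Hoeffding's inequality and a union bound over $CJ^{2m+1}$ events give $\mathbb P(\mathcal E)\ge1-\alpha$ for large $C_1$. On $\mathcal E$, each variable takes each value at least $qN/2$ times, and so $\|\tilde x_u\|_\infty\le C$.

Suppose that $k\le m$, that $u_1,\dots,u_k$ are distinct variables of one layer, and that $w_i\in\{z_{u_i},z'_{u_i}\}$ satisfy $\|w_i\|_{2m}\le C$ and $\|w_i\|_\infty\le2R$. Since $\eta^2R^m\le\eta$, on $\mathcal E$ we have
$$
\Big\langle\prod_i w_i\Big\rangle=\prod_i a_{u_i}(w_i)\cdot\mathbb E\prod_i\tilde A_{u_i}+O(\eta). \tag{S.2}
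$$
For a pure child $j$ of $u$, put $e_j=a_j(z_j)\theta_j$. Under the same norm bounds, distinct pure children $j,k$ of $u$ satisfy
$$
\langle z_jz_k\rangle=e_je_k+O(\eta),\qquad a_u(z_j)=e_j+O(\eta). \tag{S.3}
$$
The second relation is the case $w_0=\tilde x_u$ of Lemma 1.

**Lemma 2 (Quality of the scores).** *There is a constant $Q$ such that, on $\mathcal E$, every $u$ in a layer $l\le d$ satisfies*
$$\|z_u\|_\infty\le2R,\qquad\langle z_u^{2m}\rangle\le Q,\qquad a_u(z_u)^2\ge\frac1{2V_{l+1}},\qquad a_u(z_u')^2\ge\frac c{V_{l+1}}.$$

The other three lemmas concern the population law of two adjacent layers. Write $\mathbf A$ for the upper layer. For variables of the lower layer, let $\xi_j=\kappa_j\tilde A_j$, with arbitrary scales $\kappa_j\in[1/2,2]$. Put $f_j=\mathbb E[\xi_j\mid\mathbf A]$.

If $j$ is a pure child of $u$, then $f_j=g_j\tilde A_u$ with $g_j=\kappa_j\theta_j$. This function takes one positive and one negative value. Choose $c_1$ so that both always have size in $[c_1,1/c_1]$. Let $\Delta_{jk}$ be the population version of (3), with $\xi$ in place of $y$ and with no grid.

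**Lemma 3 (Fourth moments detect pure siblings).** *If $j,k$ are pure children of the same variable, then $\Delta_{jk}=0$. Otherwise $\Delta_{jk}\ge c_2$. The latter includes the case of an independent layer with no parents.*

**Lemma 4 (A third view).** *For any two pure children $j,k$ of $u$, there is a monomial $W$ of degree at most $m-2$ in the other $\xi$'s with $|\mathbb E[\tilde A_uW]|\ge c$.*

**Lemma 5 (Regression at half the degree).** *Let $\Phi_j(\beta)$ be the largest of $|\mathbb ET_\beta|$ and the $|\mathbb E[T_\beta A_u]|$. Let $\beta^\star$ be the true coefficient vector of $j$. For every candidate $\beta$,*
$$c\|\beta-\beta^\star\|_\infty\le\Phi_j(\beta)\le C\|\beta-\beta^\star\|_\infty.$$

### S.1.2 Proof of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Work on $\mathcal E$. We show by induction that, at the start of round $l$, all earlier sets $P(u)$ are correct and each $y_j$ in layer $l-1$ is a scalar multiple of $z'_j$. We also show that, after suitable sign flips,
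$$
|\kappa_j-1|+|\hat p_j-p_j|\le C_2\epsilon_{l-1},\qquad\text{where }\kappa_j=a_j(y_j). \tag{S.4}
$$
This holds for $l=1$.

*Step 1: moments and grouping.* For small $c_0$, (S.4) gives $\kappa_j\in[1/2,2]$. We have $y_j=\kappa_jz'_j/a_j(z'_j)$, and $|a_j(z_j')|\ge cV_l^{-1/2}$ by Lemma 2. Hence (S.2) gives
$$
\Big\langle\prod_{j\in S}y_j\Big\rangle=\mathbb E\prod_{j\in S}\xi_j+O(\epsilon_l),\qquad|S|\le m. \tag{S.5}
$$
The expectation treats the $\kappa_j$ as fixed numbers. The constant in (S.5) does not depend on $C_2$.

By Lemma 3, the grouping step joins exactly the pairs of pure siblings. It therefore recovers the width of layer $l$ and all sets $P(u)$. In particular, the algorithm's scores equal those analyzed in Lemma 2.

*Step 2: calibration.* We have $\tilde A_u^2=1+\gamma_u\tilde A_u$ with $\gamma_u=-2p_u/\sigma_u$. Equivalently, $p_u=-\gamma_u/\sqrt{4+\gamma_u^2}$. Let $j,k$ be the first two pure children of $u$, and orient $A_u$ so that $g_j>0$.

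For a monomial $W$ in the other $\xi$'s, put $w=\mathbb E[\tilde A_uW]$. Conditional independence gives
$$
\mathbb E[\xi_j\xi_k]=g_jg_k,\quad \mathbb E[\xi_jW]=g_jw,\quad \mathbb E[\xi_kW]=g_kw,\quad \mathbb E[\xi_j\xi_kW]=g_jg_k(\mathbb EW+\gamma_uw).
$$
Thus the formulas for $\hat g_i$ and $\hat p_u$ are exact at the population moments. By Lemma 4 and (S.5), the selected $W$ has $|w|\ge c$. All denominators and radicands are therefore bounded away from zero, and
$$\hat g_i=g_i+O(\epsilon_l),\qquad \hat p_u=p_u+O(\epsilon_l).$$

By (S.2), $\langle z_jy_k\rangle=e_jg_k+O(\eta V_l^{1/2})$. Also $|e_j|\ge cV_l^{-1/2}$. Together with (S.3), this yields
$$
a_u(y_u)=\frac{\hat g_k\,(e_j+O(\eta))}{e_jg_k+O(\eta V_l^{1/2})}=1+O(\epsilon_l).
$$
This step used (S.4) only through $\kappa_j\in[1/2,2]$. Its constants therefore do not depend on $C_2$. Choosing $C_2$ larger than them, and then $c_0$ small, closes the induction with the same $C_2$ in every layer.

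*Step 3: regression.* Consider a multilinear polynomial in $(A_j,\mathbf A)$. Its expectation is unchanged if $A_j$ is written as $p_j+\sigma_j\xi_j/\kappa_j$ and each $A_u$ is replaced by $p_u+\sigma_u\xi_k/g_k$, where $k\ne j$ is a pure child of $u$. Indeed, given $\mathbf A$, these replacements have means $A_u$ and are independent of each other and of $A_j$.

The polynomials in the regression step have degree at most $r+2\le m$, and the sums of their absolute coefficients are bounded. By (S.4), (S.5) and Step 2,
$$\sup_\beta|\hat\Phi_j(\beta)-\Phi_j(\beta)|\le C\epsilon_l.$$
Rounding $\beta^\star$ toward zero gives a grid candidate within $1/N\le\eta$ of it. Lemma 5 now shows that the minimizer is within $C\epsilon_l$ of $\beta^\star$. For a large constant in Theorem 1, this is less than $\min(\varepsilon,\delta/2)$. Thresholding then recovers the graph, which proves (a).

Finally, if layer $d$ is independent, Step 1 applies with $l=d+1$, and Lemma 3 shows that no pair is joined. This proves (b). $\square$

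*Proof of Proposition 1.* The proofs of Lemmas 1–3 use only the stated bounds on the link. In the first round the $y_j$ are bounded observed columns, so Hoeffding's inequality gives (S.5) for all $|S|\le s+2$. In that round, allow $W$ to have degree up to $s$ in the calibration step. In the regression step, use
$$T_\beta=A_j-G_j\Big(\beta_0+\sum_u\beta_uA_u\Big).$$
The proof of Lemma 5 applies because $G_j'\asymp1$. The proof of Lemma 4 applies with $\phi_\pm$ equal to the indicator that $A_j=\pm1$ and all parents of $j$ other than $u$ equal $1$. Indeed, the ratio of their conditional means given $A_u$ is an odds of $A_j=1$, whose logarithm changes by at least $c$ when $A_u$ is flipped. Later rounds are unchanged. $\square$

### S.1.3 Proofs of the Lemmas

We use the following inequality (Bercu, Delyon and Rio, 2015, Theorem 4.3; see also Albert, 2018, Theorem 1.5). If $\pi$ is a uniform permutation of $\{1,\dots,n\}$ and $Z=\sum_ia_{i,\pi(i)}$, then, for an absolute constant $c>0$,
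$$
\mathbb P(|Z-\mathbb EZ|\ge t)\le4\exp\Big(-\frac{ct^2}{n^{-1}\sum_{i,i'}a_{ii'}^2+t\max_{i,i'}|a_{ii'}|}\Big). \tag{S.6}
$$

*Proof of Lemma 1.* Condition on the columns of the given layer and all higher layers. By Hoeffding's inequality, we may assume that each relevant variable takes each value at least $qN/2$ times.

The pure descendants of distinct variables are disjoint and conditionally independent, so the $w_i$ are independent. If $w_i$ is attached to $u$, its law is invariant under the sample permutations that fix $x_u$.

Put $U_i=w_0\prod_{1\le h<i}\bar w_h\prod_{h>i}w_h$. Condition further on the other $w_h$, and on the multiset of entries of $w_i$ in each of the two groups defined by $x_u$. Then $N\langle w_iU_i\rangle$ is a sum of two permuted sums, and its mean is $N\langle\bar w_iU_i\rangle$. By (S.6), outside probability $8e^{-N\eta^2}$,
$$|\langle(w_i-\bar w_i)U_i\rangle|\le C\eta\|w_i\|_2\|U_i\|_2+C\eta^2\|w_i\|_\infty\|U_i\|_\infty .$$
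Averaging within groups does not increase any $p$-norm. Apply Hölder's inequality and sum over $i$. $\square$

*Proof of Lemma 2.* The claims hold for $l=0$. Assume them in layer $l-1$, and let $u$ be in layer $l$. Write $V=V_l$, $S=S_u$ and $U=S/\|S\|_2$. The squared norm of a signed sum averages to $b$ over the signs, so $\|S\|_2^2=b+v$ with $v\ge0$.

*Step 1: moments.* Expand $\langle S^{2m}\rangle$. The terms containing one score contribute at most $bQ$. Any other term has the form $\pm\langle\prod_jz_j^{k_j}\rangle$, with $\sum_j k_j=2m$ and at least two positive exponents. On $\mathcal E$, replacing each power by its group average changes this term by at most $C\eta(2R)^{2m}\le C$.

Interpolating between the second and the $2m$th moment gives
$$\big\|\overline{z_j^{k}}\big\|_\infty\le C\langle|z_j|^k\rangle\le CQ^{(k-2)_+/(2m-2)}.$$
For a mixed term, $\sum_j(k_j-2)_+\le2m-3$. Hence
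$$\langle U^{2m}\rangle\le b^{1-m}Q+CQ^{1-1/(2m-2)},$$
with $C$ independent of $Q\ge1$. As $b^{1-m}\le1/8$, we can fix $Q$ so that the right side is at most $Q/4$.

Let $U^\circ$ be the clipped vector. Then
$$\|U-U^\circ\|_1\le QR^{1-2m}\le Q\eta^{3/4},\qquad\|U-U^\circ\|_2^2\le QR^{2-2m}.$$
So the mean of $U^\circ$ tends to $0$ with $\eta$, and its standard deviation is at most $1$ and tends to $1$. For small $c_0$, this proves the first two claims. It also gives
$$|a_u(z_u)|\ge|a_u(U)|-C\eta^{3/4}. \tag{S.7}$$

*Step 2: signal.* Take $b$ pure children with $|\theta_j|\ge\lambda$, and give each score the sign of $e_j$. These children satisfy $e_j^2\ge\lambda^2/(2V)$. By (S.3) and the maximality of $S$,
$$v\ge\frac{(b-1)\rho}{2V}-C\eta.$$
For the children and signs $\varsigma_j$ actually selected, (S.3) and Cauchy–Schwarz give
$$v\le\Big(\sum_j\varsigma_je_j\Big)^2-\sum_je_j^2+C\eta\le\frac{b-1}{b}\,a_u(S)^2+C\eta.$$
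Put $\omega=c_0^{3/4}/V$. By (S.1), both error terms have relative size $O(\omega)$. Therefore
$$
a_u(U)^{-2}=\frac{b+v}{a_u(S)^2}\le(1+C\omega)\Big(\frac{b-1}{v}+1\Big)\le(1+C'\omega)\Big(\frac{2V}{\rho}+1\Big).
$$
In particular $|a_u(U)|\ge cV^{-1/2}$. By (S.1), the loss in (S.7) also has relative size $O(\omega)$. Since $2V/\rho+1=2V_{l+1}-1$ and $V_{l+1}\le CV$, we obtain
$$a_u(z_u)^{-2}\le2V_{l+1}-1+Cc_0^{3/4}\le2V_{l+1}.$$
The claim for $z'_u$ follows from (S.3), (S.1) and $|e_j|\ge cV^{-1/2}$. $\square$

*Proof of Lemma 3.* Suppose first that $j,k$ are pure children of $u$. Given $\varsigma$, let $t$ be the value of $f_j$ with that sign, attained at $A_u=a$. Let $t'$ be the value of $f_k$ at $A_u=-a$. Then $(f_j-t)(f_k-t')\equiv0$, and so $\Delta_{jk}=0$.

Now suppose that $j,k$ are not pure siblings. Then every upper variable has a pure child outside $\{j,k\}$.

*Step 1: a nonnegative test.* Fix $\varsigma$ and a minimizing pair $(t,t')$. We have $f_j=F(L_j)$, where $F$ is bounded and $F'\asymp1$ on $[-M,M]$. There is an affine function $\ell$ of the parents of $j$, with bounded coefficients, such that
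$$(f_j-t)\ell\ge c(f_j-t)^2.$$
Indeed, take $\ell=L_j-F^{-1}(t)$ if $t\in F([-M,M])$, and take a suitable constant $\pm1$ otherwise. Choose $\ell'$ in the same way for $(k,t')$.

Write $\ell\ell'$ as a multilinear polynomial of degree at most two in the $\tilde A_u$. Replace each $\tilde A_u$ by $\xi_i/g_i$, where $i\notin\{j,k\}$ is a pure child of $u$. The result is a bounded combination of admissible monomials $W$, and its conditional mean is $\ell\ell'$. Hence
$$\mathbb E[(f_j-t)^2(f_k-t')^2]\le C\,\mathbb E[(f_j-t)(f_k-t')\ell\ell']\le C'\Delta_{jk}.$$

Let $\Omega$ be the cube of configurations of the parents of $j$ and $k$. Each point has probability at least $q^{2s}$. With $\tau=C\Delta_{jk}^{1/4}$, it follows that $\Omega$ is covered by the two sets
$$E_\varsigma=\{|f_j-t|\le\tau\},\qquad E'_\varsigma=\{|f_k-t'|\le\tau\}.$$

*Step 2: covering the cube.* Flipping a parent changes the corresponding $f$ by at least a constant $c_3$. Suppose, for a contradiction, that $\tau<\min(c_1,c_3/2)$.

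If a variable has no parent, its $f$ is zero and its set is empty. Otherwise, flipping a parent moves every point of its set outside that set. So each of $E_\varsigma,E'_\varsigma$ contains at most half of $\Omega$. They must then be complementary halves, and both $j$ and $k$ have parents.

The sets $E_+$ and $E_-$ are disjoint, since their centers differ by at least $2c_1$. Together they cover $\Omega$, so $f_j$ is everywhere within $\tau$ of one of two numbers. If $j$ had two parents, flipping them successively in the increasing direction would give three values of $f_j$ separated by at least $c_3$. This is impossible, so $j$ is a pure child of some $u$.

Now $E_+$ depends only on $A_u$, and hence so does its complement $E'_+$. Flipping any parent of $k$ moves points out of $E'_+$, so the only parent of $k$ is $u$. This contradicts our hypothesis. Thus $\tau\ge\min(c_1,c_3/2)$, which gives $\Delta_{jk}\ge c_2$. $\square$

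*Proof of Lemma 4.* If $b\ge3$, take $W=\xi_i$ for a third pure child $i$.

If $b=2$, let $j$ now denote a child of $u$ other than the two given ones. Split its remaining parents into sets $S_1,S_2$ of size at most $r$, and define
$$\phi_+=\mathbf 1\{A_j=1\}e^{-2\sum_{v\in S_1}\beta_{jv}A_v},\qquad\phi_-=\mathbf 1\{A_j=-1\}e^{2\sum_{v\in S_2}\beta_{jv}A_v}.$$
The conditional odds of $A_j=1$ are $e^{2L_j}$. So the functions $h_\pm(a)=\mathbb E[\phi_\pm\mid A_u=a]$ satisfy
$$h_+(a)=e^{2\beta_{j0}+2\beta_{ju}a}h_-(a).$$
They take values in $[c,C]$. As $|\beta_{ju}|\ge\delta$, one of the ratios $h_\pm(1)/h_\pm(-1)$ lies outside $(e^{-2\delta},e^{2\delta})$. For that sign, $|\mathbb E[\tilde A_u\phi_\pm]|\ge c$.

This $\phi_\pm$ has degree at most $r+1=m-2$. Express $A_j$ through $\xi_j$, and replace each $\tilde A_v$ by $\xi_i/g_i$ for a pure child $i$ of $v$. The expectation against $\tilde A_u$ is unchanged, and the sum of absolute coefficients is bounded. One of the resulting monomials therefore has the required property. $\square$

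*Proof of Lemma 5.* Let $L$ and $L^\star$ be the affine functions with coefficients $\beta$ and $\beta^\star$. From (1) and (2),
$$
\mathbb E[T_\beta\mid\mathbf A]=\mathbb P(A_j=-1\mid\mathbf A)\,e^{\beta_0+2\sum_{u\in S_2}\beta_uA_u}\big(e^{2(L^\star-L)}-1\big).
$$
This equals $L^\star-L$ times a factor in $[c,C]$, which gives the upper bound.

The function $L^\star-L$ involves at most $2s$ variables. Their law is pointwise at least $(2q)^{2s}$ times the uniform law. Thus
$$
c\|\beta-\beta^\star\|_\infty^2\le c'\,\mathbb E(L^\star-L)^2\le\mathbb E[T_\beta(L^\star-L)]\le(2s+1)\|\beta-\beta^\star\|_\infty\Phi_j(\beta).\qquad\square
$$

## S.2 Proof of Theorem 2

### S.2.1 Reduction to Moment Matching

A *$\lambda$-copy* of $A$ is a pure child with conditional mean $\lambda A$. A *block* consists of a layer $d$ and a layer $d-1$ with at most $(s+2)b$ variables. Below each variable of layer $d-1$ hangs a $b$-ary tree of $\lambda$-copies that reaches the observed layer. A block thus has at most $(s+2)b^d$ observed variables.

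In our blocks, every variable has mean zero, so every copy has correlation $\lambda$ with its parent. The law of layer $d$ always has density at least $2q$ relative to the uniform law. Since $2q<1$, this implies Assumption 1(c).

**Lemma 6.** *Suppose that two blocks have laws $\mu_0,\mu_1$ in layer $d-1$, with equal moments of all orders below $k$. Then their observed laws satisfy*
$$\chi^2(P_1\,\|\,P_0)\le C\|\mu_1-\mu_0\|_\infty^2V_d^{-k}.$$

*Proof.* We first bound the information in one tree. Bounds of this kind are classical (Evans et al., 2000; Pemantle and Peres, 2010). For a tree of depth $l-1$ with a uniform root, let $H$ be the posterior mean of the root given the leaves. Let $I_l=\mathbb EH^2$, so that $I_1=1$.

Consider two conditionally independent symmetric observations of a uniform sign, with posterior means $H_1,H_2$. Their joint density relative to the product of their marginals is $1+H_1H_2$. Their combined posterior mean is $H=(H_1+H_2)/(1+H_1H_2)$. With $\mathbb E_\otimes$ denoting expectation under that product,
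$$
1-\mathbb EH^2=\mathbb E_\otimes\frac{(1-H_1^2)(1-H_2^2)}{1+H_1H_2}\ge(1-\mathbb EH_1^2)(1-\mathbb EH_2^2).
$$
Here we used $1/(1+x)\ge1-x$ and the symmetry of $H_1$. Applying this to the $b$ subtrees, with $x=\lambda^2I_l$, gives
$$I_{l+1}\le1-(1-x)^b\le bx\Big(1-\frac{b-1}{b}x\Big).$$
Hence $1/I_{l+1}\ge1/(\rho I_l)+1/(2b)$, and so $I_d\le2b/V_d$.

Let $\nu$ be the observed law when layer $d-1$ is uniform. Under $\nu$, the posterior means $H_j$ of the individual trees are independent, with mean zero and variance $I_d$. Moreover,
$$\frac{dP_i}{d\nu}=\mathbb E_{\mu_i}\prod_j(1+A_jH_j)=\sum_S\Big(\mathbb E_{\mu_i}\prod_{j\in S}A_j\Big)\prod_{j\in S}H_j.$$
Since $\mu_0\ge c$ pointwise, we have $dP_0/d\nu\ge c$. The difference of the two densities contains only terms with $|S|\ge k$. These terms are orthogonal under $\nu$, and $\prod_{j\in S}H_j$ has squared norm $I_d^{|S|}\le I_d^k$. $\square$

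**Lemma 7.** *Let $\mathbb P_0$ consist of $n$ independent copies of block $0$, padded to $J$ observed variables with independent uniform signs. Let $\mathbb P_i$ replace the $i$th copy by block $1$. If no estimate is $\varepsilon$-accurate for both $\mathbb P_0$ and some $\mathbb P_i$ with $i\ge1$, then*
$$N^\star(\varepsilon)\ge\frac{\log(1+n/4)}{\chi^2(P_1\,\|\,P_0)}.$$

*Proof.* Write $\chi=\chi^2(P_1\|P_0)$. By the independence of the blocks,
$$\chi^2\Big(\frac1n\sum_{i=1}^n\mathbb P_i^{\otimes N}\,\Big\|\,\mathbb P_0^{\otimes N}\Big)=\frac{(1+\chi)^N-1}{n}.$$
If $N\chi\le\log(1+n/4)$, this is at most $1/4$, and the total variation distance is at most $1/4$. An estimator with success probability $3/4$ would force that distance to be at least $1/2$. $\square$

### S.2.2 Construction of the Blocks

Let $r=s/2$ be even, and put $\beta_*=M/(2s)$. In the next two constructions, layer $d-1$ consists of $b$ $\lambda$-copies of each top variable and one further variable $X$. Each moment of layer $d-1$ is a fixed power of $\lambda$ times a moment of $(X,\mathbf A^{(d)})$ of no larger order. It therefore suffices to match the latter moments through order $r+1$.

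We use two elementary facts.

(F1) For signs $A_1,\dots,A_h$, the average of all monomials of degree $k$ is a polynomial in $x=\frac12\sum_uA_u$. It has degree at most $k$ and the parity of $k$. It is a Krawtchouk polynomial.

(F2) Let $\beta\ne0$, and let $g,p$ be polynomials of degree at most $k$, not both zero. Then $g(x)\sinh(2\beta x)-p(x)\cosh(2\beta x)$ has at most $2k+1$ real zeros, counted with multiplicity.

To see (F2), multiply by $2e^{2\beta x}$ to obtain $(g-p)e^{4\beta x}-(g+p)$. If $g=p$, the claim is immediate. Otherwise the derivative of order $k+1$ has at most $k$ zeros, and Rolle's theorem applies.

*Step 1: different graphs.* Take signs $A_1,\dots,A_{s-1}$, so that $x=\frac12\sum_uA_u$ takes $2r$ values. Consider the constant function $1$ together with
$$
x,\,x^3,\dots,x^{r-1}\qquad\text{and}\qquad x^{2i}\tanh(2\beta_*x+h),\quad 0\le i<r/2. \tag{S.8}
$$
At $h=0$, these functions are linearly independent on the $2r$ values, by (F2) with $k=r-1$. At $h=0$, the functions in (S.8) are also odd, and so they have mean zero under the uniform law.

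For small $h$, the Gram matrix remains invertible. Hence there is a density $\psi(x)$ relative to the uniform law, tending to $1$ as $h\to0$, under which all functions in (S.8) have mean zero. Fix $h\in(0,M/2]$ so small that $\psi\ge2q$, and set
$$\delta_0=\min\{h,\beta_*\}.$$

Let $\pi$ be the law of $(X,A_1,\dots,A_{s-1})$ in which the $A$'s have density $\psi$ and $X$ has conditional mean $\tanh(2\beta_*x+h)$. By (F1), every moment of $\pi$ of odd order at most $r-1$ is zero.

The top layer of block $0$ is $(A_1,\dots,A_{s-1},U,U')$, with the following law:

- The pair $(U,U')$ is uniform.
- If $U=U'$, the $A$'s are uniform.
- If $U\ne U'$, the $A$'s have density $\psi(Ux)$.

The child $X$ has conditional mean $\tanh(2\beta_*x+hU)$. It has $s$ parents, which include $U$ but not $U'$. The law is invariant under a global sign flip, so all means are zero. The block satisfies Assumption 1.

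Block $1$ is obtained by exchanging the roles of $U$ and $U'$, while keeping their copies and trees in place. This does not change any moment that contains both or neither of $U,U'$. For a monomial $W$ in $(X,A_1,\dots,A_{s-1})$,
$$\mathbb E[(U-U')W]=\tfrac12\big(1-(-1)^{\deg W}\big)\,\mathbb E_\pi W.$$
This vanishes whenever $\deg W\le r$. For even degree the prefactor is zero. For odd degree we have $\deg W\le r-1$, because $r$ is even, and so $\mathbb E_\pi W=0$. The two blocks thus have equal moments through order $r+1$.

Their graphs differ under every relabeling of the latent variables. Indeed, a leaf in the tree of $X$ and a leaf in the tree of a copy of $U$ have a common ancestor in block $0$, but not in block $1$. Lemmas 6 and 7, with $k=r+2$, give
$$N^\star(\infty)\ge cV_d^{r+2}\log(n+1).$$

*Step 2: different coefficients.* Now let the top layer be $(A_1,\dots,A_s)$, so that $x=\frac12\sum_uA_u\in\{-r,\dots,r\}$. Give it an even density $\psi(x)$ relative to the uniform law. Let $X$ have conditional mean $\tanh(2\beta x)$.

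All moments of odd order vanish by symmetry, including those of order $r+1$. By (F1), the moments of even order at most $r$ are fixed linear combinations of the expectations of
$$
1,\,x^2,\dots,x^r\qquad\text{and}\qquad x^{2i-1}\tanh(2\beta x),\quad1\le i\le r/2. \tag{S.9}
$$

For $\beta\ne0$, these $r+1$ functions are linearly independent on $\{0,\dots,r\}$. A relation would give an odd $g$ and an even $p$, of degree at most $r$, such that $g\sinh(2\beta x)-p\cosh(2\beta x)$ vanishes on $\{-r,\dots,r\}$. This function is even, so its zero at the origin has multiplicity at least two. It then has at least $2r+2$ zeros, and (F2) forces $g=p=0$.

Consequently, for $\beta$ near $\beta_*$ there is a unique even $\psi_\beta$ that gives (S.9) the same expectations as the pair $(\beta_*,\psi\equiv1)$. It depends smoothly on $\beta$.

Let blocks $0$ and $1$ use $\beta=\beta_*$ and $\beta=\beta_*+3\varepsilon$. For $\varepsilon$ below a small constant, both satisfy Assumption 1, and $\|\mu_1-\mu_0\|_\infty\le C\varepsilon$. Their moments agree through order $r+1$.

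Under $\mathbb P_0$, all slopes of variables with $s$ parents have size $\beta_*$. Under $\mathbb P_i$, some have size $\beta_*+3\varepsilon$. No estimate is $\varepsilon$-accurate for both, so Lemmas 6 and 7 give
$$N^\star(\varepsilon)\ge cV_d^{r+2}\varepsilon^{-2}\log(n+1).$$
For the remaining $\varepsilon\le1$, the same bound follows from Step 1 and $N^\star(\varepsilon)\ge N^\star(\infty)$. This proves Theorem 2(a).

*Step 3: an independent top layer.* This step needs no condition on $r$. Let block $0$ have two independent uniform top variables, each with $b$ $\lambda$-copies. Obtain block $1$ by exchanging one child between them. The graphs differ, and all first moments in layer $d-1$ are zero in both blocks. Lemmas 6 and 7 with $k=2$ prove Theorem 2(b). $\square$
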